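# The Burn-in of AdaLoss: A sharp path-length bound and the exact worst-case complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaLoss and AdaGrad-Norm recover from an excessive initial stepsize by oscillating until the stepsize becomes stable. We determine the worst-case cost of this recovery. In linear regression, AdaGrad-Norm wastes a distance of less than $\pi\eta$ along each eigendirection, for all data and all initializations. AdaLoss obeys the same law after rescaling. The constant $\pi$ is sharp in all directions simultaneously. We deduce that, on well-conditioned problems in dimension $d$, both methods have worst-case iteration complexity
$$\Theta\big(\min\{d/\sqrt\varepsilon,\ 1/\varepsilon\}\big).$$
The known uniform bound $O(1/\varepsilon)$ therefore improves quadratically in every fixed dimension, yet is tight in high dimension. The same complexity holds for strongly convex functions with Lipschitz Hessian.

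## 1 Introduction

Gradient descent (GD) on a quadratic with largest curvature $L$ is unstable when its stepsize exceeds $2/L$. Since $L$ is rarely known, adaptive methods [5, 11] set the stepsize from information collected during the run. Two of the simplest are AdaGrad-Norm [14] and AdaLoss [15]:
$$w_{t+1}=w_t-\frac{\eta}{b_{t+1}}\nabla f(w_t)\quad\text{with}\quad b_{t+1}^2=b_t^2+R_t. \tag{1}$$
Here $R_t$ is the squared gradient norm for the first method and a multiple of the loss for the second. Both converge for every $b_0>0$. A small $b_0$ causes a *burn-in*, consisting of the iterations with $b_{t+1}\le\eta L/2$.

Xie, Wu and Ward [16] showed that on strongly convex functions AdaGrad-Norm reaches either accuracy $\varepsilon$ or a stable stepsize within $O(1/\varepsilon)$ iterations. Wu, Xie, Du and Ward [15] suspected that this term came from the analysis. For linear regression they gave a burn-in estimate that does not involve $\varepsilon$. It is of order $1/s_0^2$, where $s_0$ is the initial error along the top eigenvector, so it is not uniform over initial points. Both analyses control the burn-in through the sum of *squared* errors. We study the sum of the errors themselves, and ask:

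> *How far can an adaptive method travel while it searches for a stable stepsize?*

The answer also settles a second question:

> *How many iterations can this search cost?*

**Contributions.** First, we show that in linear regression the path length of AdaGrad-Norm along any eigenvector exceeds the initial error in that direction by less than $\pi\eta$. There is no dependence on $b_0$, the dimension or the spectrum. The Euclidean length of one trajectory can approach $\pi\eta d$, even when it starts arbitrarily near the solution (Theorem 3.1). As a consequence, the burn-in estimate $1/s_0^2$ improves to the optimal order $1/|s_0|$ (Corollary 3.1).

Second, we give a complexity bound for both methods whose leading term is $2\eta\operatorname{tr}(X^\top X)/\sqrt\varepsilon$ (Theorem 3.2). We prove a matching lower bound with condition number at most $3$ (Theorem 3.3). The suspicion in [15] is thus correct in fixed dimension. Once $d\gtrsim1/\sqrt\varepsilon$, however, the term $1/\varepsilon$ cannot be improved uniformly.

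Third, we extend the bound $O(d/\sqrt\varepsilon)$ to strongly convex functions with Lipschitz Hessian (Theorem 4.1).

**Related Work.** Two lines of research are closest to ours.

*Adaptive Gradient Methods.* Besides [14, 15, 16], convergence of the AdaGrad-Norm iterates on convex problems is established in [1, 13]. High-dimensional risk and stepsize curves for the stochastic method are derived in [2]. To our knowledge, the bound $O(1/\varepsilon)$ of [16, Theorem 2] was the best one valid uniformly over initial points in a ball, even for quadratics, and no matching lower bound was known. We use the two-stage scheme of [14, 16] to bound $\sup_t b_t$.

*Trajectories and Large Stepsizes.* Gupta, Balakrishnan and Ramdas [6] bound the path length of GD with a stable stepsize by a multiple of the initial distance to the solution. The excess length found here is additive and persists as that distance tends to zero. Oscillations that restore stability appear in the catapult mechanism [8] and in self-stabilization [4] at the edge of stability [3]. The limiting equation in our Appendix A.2 is a multi-mode relative of the one in [4]. Recent work treats RMSProp beyond its stability threshold [9] and delayed passage through such thresholds [7]. Our main argument adapts the phase angle of Prüfer [12], and its conclusion resembles the area theorem for optical pulses [10].

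**Notation.** The norm $\|\cdot\|$ is Euclidean, $\log_+=\max\{0,\log\}$, and $|I|$ is the length of an interval $I$. The Hessian of $f$ has eigenvalues in $[\mu,L]$ with $\mu>0$, and $\kappa=L/\mu$. The minimizer is $w^*$ and the minimum is $f^*$.

## 2 AdaLoss Stepsize

We consider the full-batch iteration (1), with $\eta,\alpha,b_0>0$ and
$$\textbf{(AdaLoss)}\ \ R_t=2\alpha\,(f(w_t)-f^*),\qquad\textbf{(AdaGrad-Norm)}\ \ R_t=\|\nabla f(w_t)\|^2.$$
For least squares with $f^*=0$, the choice $\alpha=1$ gives the update in [15, Corollary 3.1].

We measure accuracy by $R_t$, which is comparable to $\|w_t-w^*\|^2$ for both methods. Define
$$T(\varepsilon)=\min\{t:R_t\le\varepsilon\},\qquad N(\varepsilon)=\#\{t\ge0:R_t>\varepsilon\}.$$
Then $T(\varepsilon)\le N(\varepsilon)$. The two can differ, because the error may rise again during the burn-in. Our upper bounds hold for $N$ and our lower bounds for $T$, so each applies to both.

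## 3 AdaLoss in Linear Regression

Let $f(w)=\frac12\|Xw-y\|^2$. Suppose $X^\top X$ has eigenvalues $L=\lambda_1\ge\dots\ge\lambda_d=\mu>0$ with orthonormal eigenvectors $v_i$. Set
$$x_{t,i}=v_i^\top(w_t-w^*),\qquad r_{t,i}=\omega_ix_{t,i},\qquad \ell_i=\eta\lambda_i,$$
where $\omega_i=\sqrt{\alpha\lambda_i}$ for AdaLoss and $\omega_i=\lambda_i$ for AdaGrad-Norm. Then $R_t=\|r_t\|^2$, and both methods become
$$r_{t+1,i}=\Big(1-\frac{\ell_i}{b_{t+1}}\Big)r_{t,i},\qquad b_{t+1}^2=b_t^2+\|r_t\|^2. \tag{2}$$
Conversely, every solution of (2) is a run of either method on a diagonal problem. The system is unchanged if all $r_{t,i}$, $b_t$ and $\ell_i$ are multiplied by one positive constant.

Coordinate $i$ jumps across the solution on arrival at time $t$ when $b_t<\ell_i$. Our first theorem bounds the sum of these overshoots.

**Theorem 3.1 (Sharp Path Length).**

**(a)** *For every initialization and every $i$,*
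$$\sum_{t\ge1:\ b_t<\ell_i}|r_{t,i}|<\frac\pi2\,\ell_i. \tag{3}$$
*Consequently,*
$$\sum_{t\ge0}|x_{t+1,i}-x_{t,i}|<|x_{0,i}|+\pi\eta\,\frac{\lambda_i}{\omega_i}.$$
*The last term is $\pi\eta$ for AdaGrad-Norm and $\pi\eta\sqrt{\lambda_i/\alpha}$ for AdaLoss.*

**(b)** *For any $d,\eta,\alpha,L$ and $\delta\in(0,1)$, there is a problem with $\kappa\le1+\delta$ and an initialization $(w_0,b_0)$ with $\|w_0-w^*\|\le\delta$ such that*
$$\sum_{t\ge0}\|w_{t+1}-w_t\|\ge(1-\delta)\,\pi\eta\sum_{i=1}^d\frac{\lambda_i}{\omega_i}.$$

The proof attaches to each coordinate a corrected polar angle of the point $(|r_{t,i}|,\,2b_t-\ell_i)$. Each overshoot advances the angle by at least $2|r_{t,i}|/\ell_i$, whatever the other coordinates do, and only half a turn is available.

During the burn-in $|r_{t,1}|$ is nondecreasing. Each burn-in iteration therefore contributes at least $|r_{0,1}|$ to (3), which proves the following.

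**Corollary 3.1 (Length of the Burn-in).** *If $s_0=x_{0,1}\ne0$, the number of burn-in iterations is less than*
$$\textbf{(AdaGrad-Norm)}\ \ \frac{\pi\eta}{2|s_0|},\qquad\textbf{(AdaLoss)}\ \ \frac{\pi\eta\sqrt{L/\alpha}}{2|s_0|}.$$

For small $s_0$, the estimate in [15, Lemma 3.1] is of order $1/s_0^2$. The next theorem removes the dependence on $1/|s_0|$ altogether. Define
$$E_t=\sum_i r_{t,i}^2/\ell_i,\qquad \bar b=\max\{b_0,4\eta L\}+E_0.$$
Here $E_0$ equals $\alpha\|w_0-w^*\|^2/\eta$ for AdaLoss and $\|X(w_0-w^*)\|^2/\eta$ for AdaGrad-Norm.

**Theorem 3.2 (Uniform Convergence).** *Put $\lambda_{d+1}=0$. For both methods and every $\varepsilon>0$,*
$$N(\varepsilon)\le1+\min_{0\le k\le d}\bigg\{\frac{2\eta}{\sqrt\varepsilon}\sum_{i\le k}\lambda_i+\frac{\eta^2\lambda_{k+1}^2}{\varepsilon}\bigg\}+\frac{3\bar b}{\eta\mu}\log_+\frac{4\bar b^2}{\varepsilon}.$$

The last term is the usual cost of GD with stepsize $\eta/\bar b$. The choice $k=0$ recovers the order $1/\varepsilon$ of [16], while $k=d$ gives $2\eta\operatorname{tr}(X^\top X)/\sqrt\varepsilon$. The bound also stays finite as $b_0\to0$.

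**Theorem 3.3 (Matching Lower Bound).** *There is an absolute constant $c>0$ with the following property. Fix either method, any $\eta,\alpha,L>0$ and $d\ge2$, and let $b_0\le\eta L/4$ and $0<\varepsilon\le c\,\eta^2L^2$. Then there is a problem with $\kappa\le3$ and an initial point with $R_0\le\eta^2L^2/4$ for which both $T(\varepsilon)$ and the length of the burn-in are at least*
$$c\,\min\Big\{\frac{d\,\eta L}{\sqrt\varepsilon},\ \frac{\eta^2L^2}{\varepsilon}\Big\}. \tag{4}$$
*For $d=2$, the example has $|r_{0,1}|=\Theta(\sqrt\varepsilon)$.*

On the class $\kappa\le3$, $R_0\le\eta^2L^2/4$, we have $\bar b\le5\eta L$. Theorem 3.2 then matches (4) up to an absolute constant, so (4) is the exact order of the worst-case complexity. The case $d=2$ shows that the order $1/|s_0|$ in Corollary 3.1 is optimal.

The hard instance depends on $\varepsilon$, so it is compatible with eventual linear convergence on a fixed problem. Its stability thresholds $\ell_i/2$ are spaced $\sqrt\varepsilon$ apart. As one coordinate decays, the next one grows, and $R_t$ stays of order $\varepsilon$. This is too large to stop and too small to increase $b_t$ quickly.

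## 4 AdaLoss in Strongly Convex Problems

For non-quadratic objectives the eigendirections interact, and Theorem 3.1 does not apply. A different argument gives the same dependence on $d$ and $\varepsilon$.

**Assumption 4.1.** *The function $f$ is twice differentiable, $\mu I\preceq\nabla^2f\preceq LI$, and $\nabla^2f$ is $M$-Lipschitz in operator norm.*

Let $\gamma=\sqrt{\alpha\mu}$ for AdaLoss and $\gamma=\mu$ for AdaGrad-Norm. Put
$$K=\max\{1,\eta M/\gamma\},\qquad D=\max\{\eta L,b_0,\sqrt{R_0}\},\qquad\hat b=D+\frac{\kappa^2D^2}{\eta\mu}.$$

**Theorem 4.1 (Convergence with Lipschitz Hessian).** *Under Assumption 4.1, for both methods and $0<\varepsilon\le\eta^2L^2$,*
$$N(\varepsilon)=O\bigg(K\log(2\kappa)\,\frac{d\,\eta L}{\sqrt\varepsilon}+\Big(K^2\kappa^2+\frac{\hat b}{\eta\mu}\Big)\log\frac{2\kappa D}{\sqrt\varepsilon}\bigg)$$
*with an absolute implied constant. The first term may be replaced by $\eta^2L^2/\varepsilon$.*

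Quadratics satisfy Assumption 4.1. By Theorem 3.3, the order $\min\{d/\sqrt\varepsilon,1/\varepsilon\}$ is therefore exact for this class too.

Some regularity of the Hessian is necessary. Take $d=1$, $\eta=1$, $b_0=3/4$, $w_0=\sigma$ and
$$f'(w)=w+\max\{-\sigma,\min\{w,\sigma\}\}.$$
While $b_{t+1}\le1$, induction gives
$$|w_{t+1}|=(1/b_{t+1}-1)|w_t|+\sigma/b_{t+1}\in[\sigma,2\sigma].$$
Hence $R_t=\Theta(\sigma^2)$ for $\Omega(1/\sigma^2)$ iterations as $\sigma\to0$.

## Broader Impact

These results quantify what a user can lose by leaving the initial stepsize untuned. The extra distance traveled on least squares is bounded independently of the initialization, but the extra time can grow with the dimension. The work is theoretical and concerns full-batch updates. We make no claim for stochastic gradients or neural networks, and we have not optimized the dependence on $\kappa$ and $M$.

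# Appendix

The proofs are arranged as follows.

- Appendix A: Theorems 3.1, 3.2 and 3.3
- Appendix B: Theorem 4.1
- Appendix C: Technical lemmas

## A Linear Regression

### A.1 Proof of Theorem 3.1(a)

Rescale so that $\ell_i=1$, and write $a_t=|r_{t,i}|$. For (3) we may assume $a_0>0$ and $b_1<1$, since otherwise the sum is zero. We have $b_{t+1}^2\ge b_t^2+a_t^2$. For $t\ge1$ with $b_t<1$,
$$b_ta_t=(1-b_t)a_{t-1},\qquad\text{so}\qquad 0<a_t\le1-b_t, \tag{5}$$
because $a_{t-1}\le b_t$. Define
$$\Phi(b,v)=\arctan\frac{3(2b-1)}{4(2-b)\,v}-\frac23v\quad(v>0),\qquad\Phi(1,0)=\frac\pi2, \tag{6}$$
and put $\Phi_t=\Phi(b_t,b_ta_t)$.

Fix $n\ge1$ with $b_n<1$. For $1\le t<n$, apply Lemma C.1 with $(b,b',a)=(b_t,b_{t+1},a_t)$. By (5), it gives
$$\Phi_{t+1}-\Phi_t\ge2a_t.$$
Since $a_n\le1-b_n\le\sqrt{1-b_n^2}$, the lemma also applies to $(b_n,1,a_n)$ and gives $\pi/2-\Phi_n\ge2a_n$. Thus
$$2\sum_{t=1}^na_t\le\frac\pi2-\Phi_1.$$

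Let $v=b_1a_1$, which lies in $(0,1/4]$ by (5). Since $3(2b-1)/(4(2-b))\ge-3/8$ on $[0,1]$,
$$\Phi_1\ge-\frac\pi2+\arctan\frac{8v}3-\frac23v>-\frac\pi2.$$
This bound does not depend on $n$, so (3) follows.

Finally, $|r_{t+1,i}-r_{t,i}|$ equals $a_t-a_{t+1}$ if $b_{t+1}\ge1$, and equals $a_t-a_{t+1}+2a_{t+1}$ otherwise. Summing, undoing the scaling and dividing by $\omega_i$ gives the path-length bound. ∎

### A.2 Proof of Theorem 3.1(b)

We first study the system
$$u_i'=(\zeta_i-z)u_i\quad(1\le i\le k),\qquad z'=\|u\|^2. \tag{7}$$

**Claim.** *For all $k\ge0$ and $\delta>0$, there are $\zeta_1,\dots,\zeta_k$ and a solution on some interval $[0,S]$ such that $z(S)>\zeta_i$ for all $i$ and $\int_0^S\|u\|>\pi k-\delta$.*

The case $k=0$ is trivial. Suppose the claim holds for $k$ with error $\delta/2$. Add a coordinate $v$ with parameter $\zeta=z(S)+\Lambda$, where $\Lambda$ is large. Solve the enlarged system from time $S$, with the old values $u(S),z(S)$ and with $v(S)=1$.

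For $s\le S$ we have $z(s)\le z(S)$, so $0<v(s)\le e^{-\Lambda(S-s)}$. The old system is thus perturbed by a forcing term $v^2$ of integral at most $1/(2\Lambda)$. By Grönwall's inequality, the new solution exists on $[0,S]$ for large $\Lambda$. Its components $(u,z)$ converge there uniformly to the old solution as $\Lambda\to\infty$.

For $s\ge S$ we have $z(s)\ge z(S)$, so $\|u\|$ decays exponentially, with constants independent of $\Lambda$. Write $(v,z-\zeta)=\varrho(\cos\phi,\sin\phi)$ with $|\phi|<\pi/2$. Then
$$\varrho'=\|u\|^2\sin\phi,\qquad\phi'=v\big(1+\|u\|^2/\varrho^2\big).$$
The solution therefore exists for all $s\ge S$, with $\varrho=\Lambda+O(1)$ uniformly. The inequality $\phi'\ge\varrho\cos\phi$ forces $\phi\to\pi/2$. Since $\phi(S)=-\arctan\Lambda$, we get $\int_S^\infty v\to\pi$ as $\Lambda\to\infty$. Choosing first $\Lambda$ and then the new final time large proves the claim for $k+1$.

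Now take $k=d$. Translate $z$ and the $\zeta_i$ so that $\max_i\zeta_i=0$, and rescale (2) so that $\eta L=1$. For small $\sigma>0$, substitute
$$\ell_i=1+\sigma\zeta_i,\qquad2b_t=1+\sigma z_t,\qquad r_t=(-1)^t\sigma u_t,$$
with $(u_0,z_0)=(u(0),z(0))$. Then (2) reads
$$z_{t+1}=z_t+\frac{2\sigma\|u_t\|^2}{b_t+b_{t+1}},\qquad u_{t+1,i}=u_{t,i}+\frac{\sigma(\zeta_i-z_{t+1})}{b_{t+1}}u_{t,i}.$$
On bounded sets, this is Euler's method for (7) with step $2\sigma$, up to an error $O(\sigma^2)$ per step. It converges uniformly on $[0,S]$ as $\sigma\to0$. Hence
$$\sum_{t<S/(2\sigma)}\|r_{t+1}-r_t\|=\sum_{t<S/(2\sigma)}\sigma\|u_t+u_{t+1}\|\longrightarrow\int_0^S\|u\|>\pi d-\delta.$$
At the same time, $\kappa\to1$ and $r_0\to0$. To finish, undo the scaling and use $\|w_{t+1}-w_t\|\ge\|r_{t+1}-r_t\|/\omega_1$ and $\lambda_i/\omega_i\le L/\omega_1$. ∎

### A.3 Proof of Theorem 3.2

Fix $k$. Time $0$ and the times with $b_t<\ell_{k+1}$ form an initial segment. Each of its times with $R_t>\varepsilon$ increases $b_t^2$ by more than $\varepsilon$. The segment therefore contributes at most $1+\ell_{k+1}^2/\varepsilon$ to $N(\varepsilon)$.

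By Lemma C.2, $b_t\le\bar b$, and hence $R_t\le\bar b^2$, for all $t$. Let $B_j=(2/3)^j\bar b$, and call $\{t\ge1:B_{j+1}<b_t\le B_j\}$ the $j$-th epoch. In this epoch write $r_t=r_t^++r_t^-$, where $r_t^+$ contains the coordinates with $\ell_i>B_j$.

For each remaining coordinate, $\eta\mu/B_j\le\ell_i/b_t<3/2$ and $\eta\mu\le B_j$. Thus
$$|1-\ell_i/b_t|\le1-\frac{\eta\mu}{2B_j}.$$
At the $n$-th time of the epoch, it follows that $\|r_t^-\|^2\le\bar b^2e^{-n\eta\mu/B_j}$. Since $\sum_jB_j=3\bar b$, the number of $t\ge1$ with $\|r_t^-\|^2>\varepsilon/4$ is at most
$$\frac{3\bar b}{\eta\mu}\log_+\frac{4\bar b^2}{\varepsilon}.$$

Every time with $R_t>\varepsilon$ not yet counted has $b_t\ge\ell_{k+1}$ and $\|r_t^+\|>\sqrt{3\varepsilon}/2$. The coordinates in $r_t^+$ satisfy $\ell_i>b_t$, and therefore $i\le k$. By (3), the sum of $\|r_t^+\|$ over these times is at most $\frac\pi2\sum_{i\le k}\ell_i$. Their number is thus at most $\frac{\pi}{\sqrt{3\varepsilon}}\sum_{i\le k}\ell_i$, and $\pi/\sqrt3<2$. ∎

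### A.4 Proof of Theorem 3.3

Rescale (2), and $\varepsilon$ with it, so that $\eta L=2$. Then $b_0\le1/2$. Put
$$A=2e^8,\qquad C=16A^2,\qquad\sigma=\sqrt\varepsilon.$$
By taking $c$ small, we may assume $\frac32C\varepsilon\le\frac5{16}$. Define
$$k=\min\{d-1,\lfloor1/(4\sigma)\rfloor\},\qquad n=\lfloor k/(C\sigma)\rfloor,\qquad b_1=1-k\sigma\ge\tfrac34.$$
For $i\le k$, let $\beta_i=1-(i-1)\sigma$ and $\ell_i=2\beta_i$. For $i>k$, let $\ell_i=b_1$. Then $\kappa\le8/3$.

**Step 1: candidate trajectories.** Given $h\in[\varepsilon,C\varepsilon]^n$, set $b_{t+1}=b_t+h_t$ for $1\le t\le n$, and $b_{t+1}=b_t+\varepsilon$ for $t>n$. Then $b_{n+1}\le1$. For $1\le t\le n+1$ and $i\le k$, define
$$G_{t,i}=\sum_s\big|\log(2\beta_i/b_s-1)\big|,$$
where $s$ ranges over the indices with $b_s\in(b_t,\beta_i]$ or $b_s\in(\beta_i,b_t]$. A term vanishes when $b_s=\beta_i$, so $G_{t,i}$ is continuous in $h$. Put
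$$r_{t,i}=(-1)^t\sqrt{A\varepsilon}\,e^{-G_{t,i}}\quad(i\le k),\qquad r_{t,i}=0\quad(i>k).$$
Passing from $t$ to $t+1$ removes the term $s=t+1$ if $b_{t+1}\le\beta_i$, and adds it otherwise. In both cases the first equation of (2) holds.

**Step 2: bounds on the error.** For $b,\beta\in[3/4,1]$,
$$2|\beta-b|\le\big|\log(2\beta/b-1)\big|=2\operatorname{artanh}\frac{|\beta-b|}{\beta}\le3|\beta-b|.$$
Let $u=|b_t-\beta_i|\le1/4$. The sum $G_{t,i}$ has at most $u/\varepsilon+1$ terms. At least $u/(2C\varepsilon)-1$ of them have $|b_s-\beta_i|\ge u/2$. Therefore
$$\frac{u^2}{2C\varepsilon}-u\le G_{t,i}\le\frac{3u^2}\varepsilon+3u.$$
Some $\beta_i$ lies within $\sigma$ of $b_t$, and for it $G_{t,i}\le4$. On the other hand, the $\beta_i$ are spaced $\sigma$ apart, so comparison with a Gaussian integral gives
$$\sum_{i\le k}e^{-2G_{t,i}}\le e^{1/2}\big(1+\sqrt{\pi C}\big)\le6\sqrt C.$$
With our choice of $A$ and $C$, these estimates yield
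$$2\varepsilon\le\|r_t\|^2\le\tfrac32C\varepsilon\qquad(1\le t\le n+1). \tag{8}$$

**Step 3: a fixed point.** For $1\le t\le n$ we have $b_t+b_{t+1}\in[3/2,2]$. By (8), the continuous map
$$h\longmapsto\Big(\frac{\|r_t\|^2}{b_t+b_{t+1}}\Big)_{t=1}^n$$
sends $[\varepsilon,C\varepsilon]^n$ into itself. Brouwer's theorem gives a fixed point, at which both equations of (2) hold for $1\le t\le n$. If $n=0$, this step is not needed.

**Step 4: the first iteration.** For $i\le k$, put $r_{0,i}=r_{1,i}/(1-\ell_i/b_1)$. The denominators have absolute value in $[1,5/3]$. By (8),
$$\sum_{i\le k}r_{0,i}^2\le\tfrac5{16}\le b_1^2-b_0^2.$$
Choose the remaining coordinates so that $\|r_0\|^2=b_1^2-b_0^2\in[5/16,1]$. They vanish after one step because $\ell_i=b_1$.

We now have a true run with $R_t>\varepsilon$ and $b_t\le1=\eta L/2$ for $0\le t\le n+1$. Moreover,
$$n+1\ge\frac k{C\sigma}\ge\frac1{8C}\min\Big\{\frac d{\sqrt\varepsilon},\frac1\varepsilon\Big\}.$$
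Undoing the scaling proves (4). For $d=2$ we have $k=1$, and (8) gives $|r_{0,1}|=\Theta(\sqrt\varepsilon)$. ∎

## B Strongly Convex Problems

In this appendix, let $r_t=\gamma(w_t-w^*)$, $\ell=\eta L$ and $H=\nabla^2f(w^*)$. Let $\ell_i$ be the eigenvalues of $\eta H$. For both methods,
$$\|r_t\|^2\le R_t\le\kappa^2\|r_t\|^2.$$
Taylor's theorem gives
$$r_{t+1}=\Big(I-\frac{\eta H}{b_{t+1}}\Big)r_t+\xi_t,\qquad\|\xi_t\|\le\frac{K\|r_t\|^2}{2b_{t+1}}\le K(b_{t+1}-b_t). \tag{9}$$
For an interval $I\subset(0,\ell]$, let $\nu(I)$ count the times with $b_{t+1}\in I$ and $R_t>\varepsilon$. All but at most one of them also have $b_t\in I$. Hence
$$\nu(I)\le1+2\ell|I|/\varepsilon. \tag{10}$$

Away from the thresholds $\ell_i/2$, the standard splitting into stable and unstable directions gives a better bound.

**Lemma B.1 (Fast Passage between Thresholds).** *Let $0<\rho\le\eta\mu$ and $|I|\le\rho/(6K^2)$. If $|2b-\ell_i|\ge\rho$ for all $b\in I$ and all $i$, then*
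$$\nu(I)\le\frac\ell\rho\Big(14+8\operatorname{arsinh}\frac{\kappa\rho}{6K\sqrt\varepsilon}\Big).$$

*Proof.* Discard the possible time with $b_t\notin I$, and put $a=\rho/(6K)$. At most $2\ell|I|/a^2\le12\ell/\rho$ of the other counted times have $\|r_t\|>a$. If any counted times remain, let $t_0$ and $t_1$ be the first and last of them.

Let $p_t$ be the norm of the projection of $r_t$ onto the eigenspaces with $\ell_i>2b$ for $b\in I$. Let $q_t$ be the norm of the complementary projection. For $t_0\le t<t_1$, (9) gives
$$p_{t+1}\ge\Big(1+\frac\rho{b_{t+1}}\Big)p_t-\|\xi_t\|,\qquad q_{t+1}\le\Big(1-\frac\rho{b_{t+1}}\Big)q_t+\|\xi_t\|.$$
The sum of $\|\xi_t\|$ over this range is at most $K|I|\le a$. Bounding $p$ backward from $t_1$ and $q$ forward from $t_0$, we get
$$\|r_t\|\le p_t+q_t\le p_{t_1}+q_{t_0}+a\le3a.$$
Now (9) improves to $\|\xi_t\|\le\rho\|r_t\|/(4b_{t+1})$. The difference $\Delta_t=p_t-q_t$ therefore satisfies
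$$\Delta_{t+1}-\Delta_t\ge\frac\rho{2\ell}(p_t+q_t).$$

Put $\tau=\sqrt\varepsilon/\kappa$. If $R_t>\varepsilon$, then $p_t+q_t\ge m:=\max\{|\Delta_t|,\tau\}$. At such a time, the nondecreasing sequence $\operatorname{arsinh}(\Delta_t/\tau)$ grows by at least
$$\frac{\rho m/(2\ell)}{\sqrt{\tau^2+(3m/2)^2}}\ge\frac\rho{4\ell}.$$
Since $|\Delta_{t_0}|,|\Delta_{t_1}|\le a$, its total growth is at most $2\operatorname{arsinh}(a/\tau)$. So $[t_0,t_1]$ contains at most $1+8(\ell/\rho)\operatorname{arsinh}(a/\tau)$ counted times. Adding the three contributions and using $\rho\le\ell$ proves the lemma. ∎

**Proof of Theorem 4.1.** Let $g(b)=\min_i|2b-\ell_i|$, which is $2$-Lipschitz, and let $\rho_j=2^jK\sqrt\varepsilon$. We cover $(0,\ell]$ by three kinds of intervals.

1. The set $\{g\le2\rho_0\}$ lies in $d$ intervals of length at most $2\rho_0$. By (10), they contribute $O(dK\ell/\sqrt\varepsilon)$.

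2. For each $j\ge0$ with $\rho_j\le\eta\mu$, the set $\{2\rho_j<g\le4\rho_j\}$ lies in $d$ intervals of length at most $4\rho_j$. Cut these into $O(dK^2)$ pieces of length at most $\rho_j/(6K^2)$. On each piece that meets the set, $g\ge\rho_j$. By Lemma B.1, these pieces contribute $O\big(dK^2\ell\,(j+\log2\kappa)/\rho_j\big)$. The sum over $j$ is $O(dK\ell\log(2\kappa)/\sqrt\varepsilon)$.

3. All remaining points have $g>2\eta\mu$. They are covered by $O(K^2\kappa)$ pieces to which Lemma B.1 applies with $\rho=\eta\mu$. These contribute $O\big(K^2\kappa^2\log(2\ell/\sqrt\varepsilon)\big)$.

This bounds $\nu((0,\ell])$. Alternatively, $\nu((0,\ell])\le\ell^2/\varepsilon$ directly from (1).

It remains to count times from the first $J$ with $b_{J+1}>\ell$, if there is one. We can write
$$r_{t+1}=(I-\eta H_t/b_{t+1})r_t,$$
where $H_t$ is an average of Hessians. If $J\ge1$, then $b_J\le\ell$ and $\|r_J\|\le(\ell/b_J)\|r_{J-1}\|\le\ell$. Thus $b_J\le D$ and $\|r_J\|\le D$ in every case.

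For $t\ge J$ we have $\|r_{t+1}\|^2\le(1-\eta\mu/b_{t+1})\|r_t\|^2$. Telescoping gives
$$\sup_tb_t\le b_J+\kappa^2\sum_{t\ge J}\frac{\|r_t\|^2}{b_{t+1}}\le D+\frac{\kappa^2D^2}{\eta\mu}=\hat b.$$
Hence $R_{J+n}\le\kappa^2D^2e^{-n\eta\mu/\hat b}$, which gives the remaining term. ∎

## C Technical Lemmas

**Lemma C.1 (One-Step Rotation).** *Let $\Phi$ be as in (6). If $0<b<b'\le1$ and $0<a\le\sqrt{b'^2-b^2}$, then*
$$\Phi\big(b',(1-b')a\big)-\Phi(b,ba)\ge2a.$$

*Proof.* Put
$$\sigma=b+b'-1,\qquad\delta=b'-b,\qquad s=|\sigma|,\qquad m=1-\sigma/3,$$
so that $0<\delta\le1-s$. Also put
$$z=\sigma-\delta,\qquad z'=\sigma+\delta,\qquad A=(1+z)(1-z/3),\qquad A'=(1-z')(1-z'/3).$$
Note that $z=2b-1$, $z'=2b'-1$, $A>0$ and $A'\ge0$.

**Step 1: reduction to an angle.** The left side of the lemma equals $\Theta+\frac23\sigma a$, where $\Theta$ is the angle from the vector $(Aa,z)$ to the vector $(A'a,z')$. We must show that $\Theta\ge\theta:=2ma$. Expanding,
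$$z'A-zA'=2mP,\qquad P:=\delta/m+zz'=\delta/m+s^2-\delta^2.$$
We have $P>0$. This is clear from its definition if $zz'\ge0$, and from the left side if $z<0<z'$. Therefore $\Theta\in(0,\pi)$ and
$$\frac\Theta a=\int_{z/A}^{z'/A'}\frac{du}{a^2+u^2},$$
with upper limit $+\infty$ when $b'=1$. This is decreasing in $a$. We may thus assume $a^2=b'^2-b^2=\delta(1+\sigma)$.

**Step 2: reduction to algebra.** We have $\theta^2/4=m^2(1+\sigma)\delta$. This is at most $1-s^2$ if $\sigma\ge0$, and at most $((1+s/3)(1-s))^2$ if $\sigma<0$. Hence $\theta\le2$.

Define $\psi(\theta)=4(1-\theta\cot\theta)/\theta^2$. Since $\cot\Theta=(AA'a^2+zz')/(\theta P)$, the required inequality $\cot\Theta\le\cot\theta$ is equivalent to
$$m(1+\sigma)\big(AA'+m^2\psi(\theta)P\big)\le1.$$
Moreover, $AA'=((1-\delta)^2-s^2)(m^2-\delta^2/9)$, and the first factor is nonnegative. It suffices to prove
$$m^3(1+\sigma)\,Q\le1,\qquad Q:=(1-\delta)^2-s^2+\psi(\theta)P. \tag{11}$$

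**Step 3: a bound on $Q$.** The expansion $\psi(\theta)=\sum_{n\ge1}8/(n^2\pi^2-\theta^2)$ shows that $\psi$ is convex as a function of $\theta^2\in[0,4]$. Its endpoint values are $4/3$ and $1-2\cot2<1.92$. The AM–GM inequality gives $m^2(1+\sigma)\le256/243$. Hence
$$\psi(\theta)\le\frac43+\frac35\cdot\frac{256}{243}\,\delta\le\frac23(2+\delta).$$
Using also $1/m\le1+s/2$, we obtain
$$Q\le(1-\delta)^2-s^2+\tfrac23(2+\delta)\big(\delta+\tfrac12s\delta+s^2-\delta^2\big)=1+\frac{s^2}3+\frac{\delta W}3,$$
where
$$W=-2+2s+2s^2+\delta(1+s-2\delta)\le-2+2s+2s^2+\tfrac18(1+s)^2.$$
The last expression is increasing and convex on $[0,1]$. It is negative at $s=1/2$ and equals $5/2$ at $s=1$. So $W\le\frac52\max\{0,2s-1\}$. Since $\delta\le1-s$ and $(1-s)(2s-1)\le s^2/4$, it follows that $\delta W\le\frac58s^2$. Therefore
$$Q\le1+\tfrac{13}{24}\sigma^2\le1+\tfrac59\sigma^2.$$

**Step 4: conclusion.** For $|\sigma|\le1$, inequality (11) now follows from the identity
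$$1-m^3(1+\sigma)\Big(1+\frac59\sigma^2\Big)=\frac{\sigma^2}{243}\Big[3(3-4\sigma)^2+\sigma^2(51-40\sigma+5\sigma^2)\Big]\ge0.\qquad∎$$

**Lemma C.2 (Upper Bound on $b_t$).** *Every solution of (2) satisfies $b_t\le\bar b$ for all $t$.*

*Proof.* By (2),
$$E_{t+1}-E_t=-\frac{\langle r_t,\,r_t+r_{t+1}\rangle}{b_{t+1}}=\sum_i\frac{(\ell_i-2b_{t+1})\,r_{t,i}^2}{b_{t+1}^2}. \tag{12}$$
The Cauchy–Schwarz inequality for the vectors $(b_t,\|r_t\|)$ and $(b_{t+1},\|r_{t+1}\|)$ gives
$$b_tb_{t+1}+\|r_t\|\,\|r_{t+1}\|\le b_{t+1}b_{t+2}.$$
The two expressions in (12) then show that $E_{t+1}-E_t\le\min\{b_{t+2}-b_t,\ \ell_1\}$.

Let $J$ be the first index with $b_{J+1}\ge\ell_1$. If there is none, we are done. For $t\ge J$, (12) gives
$$E_{t+1}-E_t\le-R_t/b_{t+1}\le b_t-b_{t+1}.$$
Hence $\sup_tb_t\le b_J+E_J$, which is at most $\bar b$ if $J=0$. If $J\ge1$, then $b_J<\ell_1$ and
$$E_J\le E_0+\sum_{t=0}^{J-2}(b_{t+2}-b_t)+\ell_1\le E_0+3\ell_1.$$
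Thus $\sup_tb_t\le E_0+4\ell_1\le\bar b$. ∎
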